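# The best dimension-free Lipschitz constant and strong semismoothness for the gradients of a one-parametric class of symmetric cone merit functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Pan and Chen [J. Math. Anal. Appl. 355 (2009) 195–215] proved that the Kanzow–Kleinmichel merit function $\psi_\tau$, $0<\tau<4$, on a Euclidean Jordan algebra has a Lipschitz continuous gradient. Their constant is $C(1+\tau^{-1})$, where $C$ depends on the algebra. For every $\tau\in(0,4)$, we determine the smallest Lipschitz constant $L_\tau$ that is valid on all Euclidean Jordan algebras with the trace inner product. It behaves like $4/\sqrt\tau$ as $\tau\to0$, and it equals $3+\sqrt{10}$ for the Fischer–Burmeister merit function. It is approached on real symmetric matrices of growing order, and on each fixed algebra the best constant is at least $\frac45L_\tau$. We also prove that $\nabla\psi_\tau$ is strongly semismooth everywhere.

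## 1. Introduction

Let $(\mathbb V,\circ,\langle\cdot,\cdot\rangle)$ be a nonzero Euclidean Jordan algebra with unit $e$, inner product $\langle x,y\rangle=\mathrm{tr}(x\circ y)$ and cone of squares $\mathcal K$. For mappings $G,F:\mathbb V\to\mathbb V$, the symmetric cone complementarity problem (SCCP) asks for a point $\zeta$ with
$$G(\zeta)\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad \langle G(\zeta),F(\zeta)\rangle=0.$$
Its solutions are the zeros of $\psi_\tau(G(\zeta),F(\zeta))$, where
$$\psi_\tau(x,y):=\tfrac12\left\|\left(x^2+y^2+(\tau-2)\,x\circ y\right)^{1/2}-(x+y)\right\|^2,\qquad \tau\in(0,4). \tag{1}$$
This class was introduced by Kanzow and Kleinmichel [12] for the nonnegative orthant and carried over to symmetric cones by Pan and Chen [15]. The choice $\tau=2$ gives the Fischer–Burmeister (FB) merit function. The Lipschitz constant of $\nabla\psi_\tau$ enters the step sizes of gradient methods, and its order of semismoothness enters the local analysis of Newton methods.

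The differentiability of the FB merit function is due to Tseng [19] for the semidefinite cone and to Chen and Tseng [6] for the second-order cone. Lipschitz continuity of its gradient was proved by Sim, Sun and Ralph [16] for the semidefinite cone, and by Kong, Tunçel and Xiu [13] for all symmetric cones. For the second-order cone, Chen, Sun and Sun [5] showed that this gradient is Lipschitz continuous and semismooth, and Chen and Pan [4] obtained Lipschitz continuity for every $\tau$.

The closest result to ours is [15, Proposition 4.3]. It states that on every Euclidean Jordan algebra the partial gradients of $\psi_\tau$ are Lipschitz continuous with constant $C(1+\tau^{-1})$. The number $C$ produced by the proof depends on the dimension. Related work treats stationary points [14], growth behavior [2], and strong semismoothness of the FB complementarity function itself [17]. As far as we know, neither the best dimension-free constant nor the strong semismoothness of $\nabla\psi_\tau$ has been obtained for symmetric cones.

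To describe the constant, put $t_*:=(\sqrt5-1)/2$, and let $\tau_*\approx1.2963$ be the root of $\tau+t_*\sqrt\tau=2$. For $\tau<\tau_*$, let $t_\tau$ be the positive root of
$$(4-2\tau)t^2+(4-\tau-\tau^{3/2})t-\tau=0. \tag{2}$$
Define
$$L_\tau:=\begin{cases}2+\dfrac\tau2+\sqrt\tau\,\left(t_\tau+t_\tau^{-1}\right),&0<\tau<\tau_*,\\[2mm] 2+\dfrac\tau2+\sqrt{5\tau},&\tau_*\le\tau<4.\end{cases} \tag{3}$$

In Sections 3 and 4, we show that $\nabla\psi_\tau$ is $L_\tau$-Lipschitz on every Euclidean Jordan algebra. Since $L_\tau=4/\sqrt\tau+2+O(\sqrt\tau)$, this removes the dependence on the dimension in [15] and replaces the order $\tau^{-1}$ by $\tau^{-1/2}$. In Section 5, we show that no smaller constant serves all algebras. For example, the best dimension-free constant for the FB merit function is $3+\sqrt{10}$, whereas on the orthant the best constant is $3+2\sqrt2$. In Section 6, we prove that $\nabla\psi_\tau$ is strongly semismooth.

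Throughout, $\|(x,y)\|^2=\|x\|^2+\|y\|^2$. We write $\mathbb S^n$ for the algebra of real symmetric $n\times n$ matrices, with $x\circ y=(xy+yx)/2$, and $\preceq$ for the semidefinite order. For arbitrary real matrices, $\langle X,Y\rangle=\mathrm{Tr}(X^\top Y)$ and $\|X\|$ is the Frobenius norm. A contraction is a matrix of spectral norm at most one.

## 2. Preliminaries

Our reference for Euclidean Jordan algebras is [10]. Put $\mathcal L(x)y:=x\circ y$ and $\mathcal Q(x):=2\mathcal L(x)^2-\mathcal L(x^2)$. These operators are symmetric, positive semidefinite for $x\in\mathcal K$, and positive definite for $x\in\mathrm{int}(\mathcal K)$. For an idempotent $c$, let $\mathbb V(c,\lambda)$ be the $\lambda$-eigenspace of $\mathcal L(c)$. Then $\mathcal Q(c)$ is the orthogonal projection onto the subalgebra $\mathbb V(c,1)$, and $\mathbb V(c,1)\circ\mathbb V(c,0)=\{0\}$. If $s^2=e$, then $\mathcal Q(s)$ is an automorphism. Automorphisms preserve the inner product.

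If $x=\sum_i\lambda_ic_i$ is a spectral decomposition, we write $f(x):=\sum_if(\lambda_i)c_i$. When $f$ is real analytic near the $\lambda_i$, this Löwner operator is real analytic near $x$. Its derivative at $x$ multiplies the $(i,j)$ Peirce component by the divided difference of $f$ at $\lambda_i,\lambda_j$; see [18].

Every Euclidean Jordan algebra is an orthogonal direct sum of simple ones. By the classification in [10, Chapter V], a simple algebra is one of the following: a Lorentz algebra, an algebra $\mathrm{Herm}(r,\mathbb F)$ with $\mathbb F=\mathbb R,\mathbb C,\mathbb H$, or the octonion algebra $\mathrm{Herm}(3,\mathbb O)$. All but the last embed in some $\mathbb S^n$ with $e\mapsto I$. For this one uses anticommuting symmetric involutions, or the real representations of $\mathbb C$ and $\mathbb H$. Such an embedding multiplies the inner product by a constant, because associative inner products on a simple algebra are proportional [10, Proposition III.4.1].

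The next lemma, which rests on standard properties of the octonions, takes care of the last algebra.

**Lemma 2.1.** *Let $a,b\in\mathbb V=\mathrm{Herm}(3,\mathbb O)$. There is an orthogonal decomposition $\mathbb V=\mathbb W\oplus\mathbb W_1\oplus\mathbb W_2\oplus\mathbb W_3$ such that $\mathbb W$ is a subalgebra containing $e,a,b$, and each $\mathbb W\oplus\mathbb W_k$ is a subalgebra isomorphic to $\mathrm{Herm}(3,\mathbb H)$.*

**Proof.** Automorphisms act transitively on Jordan frames [10, Theorem IV.2.5], so we may assume that $a$ is diagonal. For a unit octonion $q$, consider the linear map that fixes the diagonal and sends
$$(x_{12},x_{13},x_{23})\mapsto(qx_{12}q,\ qx_{13},\ \bar qx_{23}).$$
The Moufang identities $(qx)(yq)=q(xy)q$ and $(qxq)y=q(x(qy))$ show that the products $x_{13}\bar x_{23}$, $x_{12}x_{23}$, $\bar x_{12}x_{13}$ transform like $x_{12},x_{13},x_{23}$, respectively. Hence the map commutes with squaring and is an automorphism.

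A suitable $q$ in a complex subalgebra containing $b_{12}$ makes $b_{12}$ real. This entry stays real under every purely imaginary $q$. An imaginary $q$ orthogonal to $b_{13}$ makes $b_{13}$ imaginary, and then an imaginary $q$ parallel to the new $b_{13}$ makes it real. Now all entries of $a$ and $b$ lie in one complex subalgebra $\mathbb C=\mathbb R+\mathbb Ri$.

Left multiplication by $i$ is an orthogonal complex structure on $\mathbb C^\perp$. Thus $\mathbb O=\mathbb C\oplus\mathbb Cj_1\oplus\mathbb Cj_2\oplus\mathbb Cj_3$ orthogonally, and each $\mathbb C\oplus\mathbb Cj_k$ is a quaternion subalgebra. Take $\mathbb W=\mathrm{Herm}(3,\mathbb C)$, and let $\mathbb W_k$ consist of the Hermitian matrices with entries in $\mathbb Cj_k$. □

**Lemma 2.2.** *Suppose that functions $f_k$ on a Euclidean space have $L$-Lipschitz gradients and converge pointwise to a finite function $f$. Then $f$ has an $L$-Lipschitz gradient.*

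**Proof.** The inequality $|f_k(\zeta)-f_k(0)-\langle\nabla f_k(0),\zeta\rangle|\le L\|\zeta\|^2/2$ shows that $\{\nabla f_k(0)\}$ is bounded. By the Arzelà–Ascoli theorem, a subsequence of $\{\nabla f_k\}$ converges locally uniformly. Its limit is $L$-Lipschitz and is the gradient of $f$. □

## 3. Second derivative of an auxiliary function

For $d\in\mathcal K$, define
$$g_d(a,b):=\langle a,z\rangle,\qquad z:=(a^2+b^2+d)^{1/2}.$$
Suppose that $z\in\mathrm{int}(\mathcal K)$, so that $g_d$ is smooth near $(a,b)$. For a direction $(u,v)$, put
$$p:=\mathcal L(z)^{-1}a,\qquad w:=\mathcal L(z)^{-1}(a\circ u+b\circ v).$$
Differentiating $z^2=a^2+b^2+d$ twice in this direction gives $z'=w$ and $z\circ z''=u^2+v^2-w^2$. Since $\langle a,z''\rangle=\langle p,z\circ z''\rangle$, the second derivative of $g_d$ is
$$H(u,v):=2\langle u,w\rangle+\langle p,u^2+v^2-w^2\rangle. \tag{4}$$
Note that $H$ changes sign when $(a,u)$ is replaced by $(-a,-u)$.

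We first estimate $H$ for $\mathbb V=\mathbb S^n$; this is assumed in the next three lemmas. Put
$$A:=az^{-1},\qquad B:=bz^{-1},\qquad h:=\tfrac12(I-p).$$
From $a^2+b^2\preceq z^2$ and the monotonicity of the square root, we have
$$A^\top A+B^\top B\preceq I,\qquad zh+hz=z-a\succeq0. \tag{5}$$

**Lemma 3.1.** *We have $0\preceq h\preceq I$ and $hzh\preceq h\circ z$.*

**Proof.** The matrix $P:=z^{1/2}pz^{-1/2}$ solves $zP+Pz=2z^{1/2}Az^{1/2}$. Hence
$$P=\int_0^\infty Z_sAZ_s\,ds,\qquad Z_s:=(2z)^{1/2}\exp(-sz).$$
Since $A$ is a contraction and $\int_0^\infty Z_s^2\,ds=I$, the Cauchy–Schwarz inequality shows that $P$ is a contraction. As $p$ is similar to $P$, its eigenvalues lie in $[-1,1]$, which gives the first assertion. Moreover, $P^\top P\preceq I$ means that $pzp\preceq z$. The second assertion now follows from $h\circ z-hzh=\frac14(z-pzp)$. □

The main idea is to lift $w$ to a nonsymmetric matrix. For $X\in\mathbb R^{n\times n}$, let $Y$ solve $zY+Yz=X$, and set
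$$\theta X:=zY,\qquad \Pi X:=\theta X+(\theta X)^\top,\qquad [X,X']:=2\langle\theta X,X'\rangle.$$
In an eigenbasis of $z$, with eigenvalues $z_i$, the operator $\theta$ multiplies $X_{ij}$ by $z_i/(z_i+z_j)$. Therefore $[\cdot,\cdot]$ is an inner product on $\mathbb R^{n\times n}$, and for $u,v\in\mathbb S^n$,
$$\Pi u=u,\qquad [u,X]=\langle u,\Pi X\rangle,\qquad \Pi(A^\top u+B^\top v)=w. \tag{6}$$
Define two quadratic forms on $\mathbb R^{n\times n}$ by
$$E(X):=\mathrm{Tr}\left((\theta X)hX^\top\right),\qquad \Lambda(X):=\mathrm{Tr}\left(p(\Pi X)^2\right)+2E(X).$$
The eigenvalues of $p$ may range over an interval of length two. The next lemma confines those of $\Lambda$ to an interval of length one.

**Lemma 3.2.** *For every $X\in\mathbb R^{n\times n}$, we have $0\le\Lambda(X)\le[X,X]$.*

**Proof.** Write $K:=\theta X=zY$ and $W:=K+K^\top$. Since $p=I-2h$,
$$\mathrm{Tr}(pW^2)=\mathrm{Tr}\big((I-h)W(I-h)W\big)-\mathrm{Tr}(hWhW).$$
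The first term on the right is nonnegative by Lemma 3.1. Expanding the second, we get
$$\mathrm{Tr}(pW^2)\ge-2\,\mathrm{Tr}(hKhK^\top)-2\,\mathrm{Tr}(hKhK). \tag{7}$$
Let $S:=z^{1/2}Yhz^{1/2}$. Lemma 3.1 gives $\mathrm{Tr}(hKhK^\top)\le\mathrm{Tr}(KhK^\top)$ and
$$\mathrm{Tr}(hKhK)=\mathrm{Tr}(S^2)\le\|S\|^2=\langle Y^\top zY,hzh\rangle\le\langle Y^\top zY,h\circ z\rangle.$$
On the other hand, $X=K+Yz$ yields
$$E(X)=\mathrm{Tr}(KhK^\top)+\langle Y^\top zY,h\circ z\rangle.$$
So the right side of (7) is at least $-2E(X)$, that is, $\Lambda(X)\ge0$.

Replacing $a$ by $-a$ leaves $z$ unchanged and turns $p,h$ into $-p,I-h$. It therefore turns $\Lambda(X)$ into $[X,X]-\Lambda(X)$, which must also be nonnegative. □

**Lemma 3.3.** *Let $u,v\in\mathbb S^n$ and $X:=A^\top u+B^\top v$. Then*

(a) $[X,X]\le\|u\|^2+\|v\|^2$;

(b) $E(X)\le E(u)+\langle h,v^2\rangle$.

**Proof.** (a) Consider the symmetric operators $\mathcal SY:=aYa+bYb$ and $\mathcal PY:=zYz$ on $\mathbb R^{n\times n}$. They satisfy $-\mathcal P\preceq\mathcal S\preceq\mathcal P$. This is a known inequality of Cauchy–Schwarz type (cf. [1]), and it can be checked as follows. By (5), the map $\mathcal P^{-1}\mathcal S:Y\mapsto A^\top YA+B^\top YB$ does not increase the spectral norm. Hence the symmetric operator $\mathcal P^{-1/2}\mathcal S\mathcal P^{-1/2}$, which is similar to it, has its eigenvalues in $[-1,1]$. In particular,
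$$\langle Y^\top,\mathcal SY\rangle\le\|\mathcal P^{1/2}Y^\top\|\,\|\mathcal P^{1/2}Y\|=\langle Y,zYz\rangle.$$

Now let $zY+Yz=X$, and put $\tilde u:=aY+Y^\top a$ and $\tilde v:=bY+Y^\top b$. Then
$$\|\tilde u\|^2+\|\tilde v\|^2=2\|aY\|^2+2\|bY\|^2+2\langle Y^\top,\mathcal SY\rangle\le2\|zY\|^2+2\langle Y,zYz\rangle=[X,X].$$
Since $zX=au+bv$, it follows that
$$[X,X]=2\langle Y,au+bv\rangle=\langle\tilde u,u\rangle+\langle\tilde v,v\rangle\le[X,X]^{1/2}\|(u,v)\|,$$
which proves (a).

(b) Put $R_s:=(z^2+s^2I)^{-1}$ and $N_s:=\frac2\pi\,(zR_s)\circ h$. Then $\int_0^\infty N_s\,ds=h$, and by (5),
$$\pi N_s=R_s\left(z(z-a)z+s^2(z-a)\right)R_s\succeq0.$$
The identity
$$\frac{z_i}{z_i+z_j}=\frac2\pi\int_0^\infty\frac{z_i^2}{z_i^2+s^2}\cdot\frac{z_j}{z_j^2+s^2}\,ds$$
shows that, for every $X'\in\mathbb R^{n\times n}$,
$$E(X')=\int_0^\infty\left\langle X'^\top z^2R_sX',\,N_s\right\rangle ds.$$
It therefore suffices to prove that
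$$X^\top z^2R_sX\preceq uz^2R_su+v^2. \tag{8}$$
The $n\times2n$ matrix $C:=R_s^{1/2}\begin{pmatrix}AR_s^{-1/2}&b\end{pmatrix}$ is a contraction, because
$$CC^\top=R_s^{1/2}\left(a^2+b^2+s^2AA^\top\right)R_s^{1/2}\preceq I.$$
Since $C\begin{pmatrix}R_s^{1/2}zu\\ v\end{pmatrix}=R_s^{1/2}zX$, inequality (8) follows from $C^\top C\preceq I$. □

We can now prove the basic estimate for an arbitrary algebra.

**Proposition 3.1.** *Let $\mathbb V$ be any Euclidean Jordan algebra. Let $d=\epsilon e$ with $\epsilon\ge0$, and suppose that $z\in\mathrm{int}(\mathcal K)$. Then, for all $t\in(0,t_*]$ and $u,v\in\mathbb V$,*
$$|H(u,v)|\le(t+t^{-1})\|u\|^2+(1+t)\|v\|^2. \tag{9}$$

**Proof.** By the sign symmetry noted after (4), it suffices to bound $H$ from above. Both $H$ and the right side of (9) are additive over simple summands, so we may assume that $\mathbb V$ is simple.

Case (1): $\mathbb V=\mathbb S^n$. Let $X:=A^\top u+B^\top v$. By (6), Lemma 3.3(b) and $p+2h=I$,
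$$\begin{aligned}H(u,v)&=2[u,X]+\Lambda(u)-\Lambda(X)+2\big(E(X)-E(u)\big)+\langle p,v^2\rangle\\&\le2[u,X]+\Lambda(u)-\Lambda(X)+\|v\|^2.\end{aligned}$$
Let $\mathcal M$ be the operator, self-adjoint for $[\cdot,\cdot]$, that represents the quadratic form $t[\cdot,\cdot]+\Lambda$. By Lemma 3.2, its spectrum lies in $[t,1+t]$. This interval is contained in $[t,t^{-1}]$ because $t\le t_*$.

By Lemma 3.3(a), the quantity $t\big([u,u]+\|v\|^2-[X,X]\big)$ is nonnegative. Adding it and completing the square in $X$, we obtain
$$\begin{aligned}H(u,v)&\le[u,\mathcal Mu]+2[u,X]-[X,\mathcal MX]+(1+t)\|v\|^2\\&\le[u,(\mathcal M+\mathcal M^{-1})u]+(1+t)\|v\|^2.\end{aligned}$$
Since $\lambda+\lambda^{-1}\le t+t^{-1}$ on $[t,t^{-1}]$ and $[u,u]=\|u\|^2$, the bound follows.

Case (2): $\mathbb V$ embeds in some $\mathbb S^n$. The embedding preserves the definitions of $z,p,w$ and multiplies both sides of (9) by the same constant. So Case (1) applies.

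Case (3): $\mathbb V=\mathrm{Herm}(3,\mathbb O)$. Take the decomposition of Lemma 2.1; then $z,p\in\mathbb W$. For $x\in\mathbb W$, the symmetric operator $\mathcal L(x)$ preserves $\mathbb W$ and each $\mathbb W\oplus\mathbb W_k$, hence all four summands. Because $\langle p,u^2\rangle=\langle u,\mathcal L(p)u\rangle$, the form $H$ is built from such operators, and so it is additive over the four summands. Each summand lies, together with $e,a,b$, in a copy of $\mathrm{Herm}(3,\mathbb H)$, where Case (2) applies. □

## 4. Lipschitz continuity of $\nabla\psi_\tau$

Fix $\tau\in(0,4)$, and put $\alpha:=\sqrt\tau/2$ and $\beta:=\sqrt{4-\tau}/2$, so that $\alpha^2+\beta^2=1$. Define
$$\kappa_1(\mu):=2(1+\alpha^2+\alpha\mu),\qquad \kappa_2(\nu):=2\beta^2(1+\nu/\alpha).$$

**Lemma 4.1.** *The constant in (3) satisfies*
$$L_\tau=\min_{0<t\le t_*}\max\left\{\kappa_1(t+t^{-1}),\ \kappa_2(1+t)\right\},$$
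*and $L_\tau=4/\sqrt\tau+2+O(\sqrt\tau)$ as $\tau\to0$.*

**Proof.** On $(0,t_*]$, the first term in the maximum decreases from $+\infty$ and the second increases. Using $1+t_*=t_*^{-1}$ and $t_*+t_*^{-1}=\sqrt5$, we find
$$\kappa_1(\sqrt5)-\kappa_2(1+t_*)=\alpha^{-1}(\alpha+t_*^{-1})(\tau+t_*\sqrt\tau-2).$$
For $\tau\ge\tau_*$ this is nonnegative, so the minimum is $\kappa_1(\sqrt5)$. For $\tau<\tau_*$, the minimum is attained where the two terms agree. This happens at $t_\tau$, because $2\alpha t\big(\kappa_2(1+t)-\kappa_1(t+t^{-1})\big)$ is the left side of (2). Finally, (2) gives $t_\tau=O(\tau)$, and the expansion follows from $L_\tau=\kappa_2(1+t_\tau)$. □

**Proposition 4.1.** *On every Euclidean Jordan algebra and for every $\tau\in(0,4)$, the function $\psi_\tau$ is continuously differentiable, and*
$$\|\nabla\psi_\tau(x,y)-\nabla\psi_\tau(x',y')\|\le L_\tau\,\|(x,y)-(x',y')\|\qquad\text{for all }x,y,x',y'\in\mathbb V.$$

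**Proof.** Let $a:=\alpha(x+y)$ and $b:=\beta(x-y)$. Then $a^2+b^2=x^2+y^2+(\tau-2)\,x\circ y$, and expanding (1) gives
$$\psi_\tau(x,y)=\tfrac12(1+\alpha^{-2})\|a\|^2+\tfrac12\|b\|^2-\alpha^{-1}g_0(a,b). \tag{10}$$
We smooth the square root as in [15]. For $\epsilon>0$, let $\psi_{\tau,\epsilon}$ be given by (10) with $g_{\epsilon e}$ in place of $g_0$. This function is smooth everywhere.

A direction $(\dot x,\dot y)$ corresponds to $u=\alpha(\dot x+\dot y)$ and $v=\beta(\dot x-\dot y)$, and
$$\|(\dot x,\dot y)\|^2=\frac{\|u\|^2}{2\alpha^2}+\frac{\|v\|^2}{2\beta^2}. \tag{11}$$
The second derivative of $\psi_{\tau,\epsilon}$ in this direction is
$$(1+\alpha^{-2})\|u\|^2+\|v\|^2-\alpha^{-1}H(u,v). \tag{12}$$
If $|H(u,v)|\le\mu\|u\|^2+\nu\|v\|^2$, then the absolute value of (12) is at most
$$\kappa_1(\mu)\frac{\|u\|^2}{2\alpha^2}+\kappa_2(\nu)\frac{\|v\|^2}{2\beta^2}\le\max\{\kappa_1(\mu),\kappa_2(\nu)\}\,\|(\dot x,\dot y)\|^2.$$
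By Proposition 3.1 and Lemma 4.1, the Hessian of $\psi_{\tau,\epsilon}$ thus has operator norm at most $L_\tau$ at every point. Since $\psi_{\tau,\epsilon}\to\psi_\tau$ pointwise as $\epsilon\to0^+$, Lemma 2.2 gives the result. □

## 5. Optimality of the Lipschitz constant

In this section $d=0$. We call a pair of real numbers $(\mu,\nu)$ *admissible* if
$$H(u,v)\le\mu\|u\|^2+\nu\|v\|^2$$
for all $n$ and all $a,b,u,v\in\mathbb S^n$ with $a^2+b^2$ positive definite. For such a pair, define the scalar function
$$\Phi(\rho;\xi,\eta,\omega):=2\xi\omega+\frac{1+\rho}2\left(\xi^2+\eta^2-\omega^2\right)-\mu\xi^2-\nu\eta^2.$$

We test admissibility with two classical devices. The first uses widely separated eigenvalues to produce triangular matrices in the limit, as in the study of the matrix absolute value [7]. The second is the state-space description of a lossless time-varying system [9].

**Lemma 5.1.** *Let $(\mu,\nu)$ be admissible, and let $A_0,B_0\in\mathbb R^{n\times n}$ be upper triangular with $A_0^\top A_0+B_0^\top B_0=I$. For $\xi,\eta\in\mathbb R^n$ and $\omega:=A_0^\top\xi+B_0^\top\eta$, we have*
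$$\sum_{i=1}^n\Phi\big((A_0)_{ii};\xi_i,\eta_i,\omega_i\big)\le0.$$

**Proof.** Let $D:=\mathrm{diag}(\delta,\delta^2,\dots,\delta^n)$ with $\delta>0$. Let $a,b\in\mathbb S^n$ agree with $A_0D$ and $B_0D$, respectively, on and above the diagonal. As $\delta\to0$, we have $aD^{-1}\to A_0$ and $bD^{-1}\to B_0$. Hence $W:=zD^{-1}$ satisfies $W^\top W\to I$. In particular, $z$ is positive definite for small $\delta$.

The symmetry of $z$ gives $W_{ij}=\delta^{i-j}W_{ji}\to0$ for $i>j$. Every limit point of $W$ is thus an upper triangular orthogonal matrix with nonnegative diagonal. So $W\to I$, and
$$az^{-1}\to A_0,\qquad bz^{-1}\to B_0.$$
For $i\le j$, the $(i,j)$ entry of $zp+pz=2a$, divided by $\delta^i$, reads
$$(W^\top p)_{ij}+\delta^{j-i}(pW)_{ij}=2\delta^{j-i}(A_0)_{ij}.$$
As $p$ is bounded by Lemma 3.1, it follows that $p\to\mathrm{diag}\big((A_0)_{11},\dots,(A_0)_{nn}\big)$.

Now pass to $\mathbb S^{n+1}$, and write $J(\xi):=\begin{pmatrix}0&\xi\\ \xi^\top&0\end{pmatrix}$. For $\epsilon>0$, consider the point $(\mathrm{diag}(a,\epsilon),\mathrm{diag}(b,0))$ and the direction $(J(\xi),J(\eta))$. The corresponding elements in (4) are
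$$\hat p=\mathrm{diag}(p,1),\qquad \hat w=J\Big((z+\epsilon I)^{-1}\big((a+\epsilon I)\xi+b\eta\big)\Big).$$
For all vectors $\xi,\xi'$, we have $\langle J(\xi),J(\xi')\rangle=2\xi^\top\xi'$ and $\langle\hat p,J(\xi)^2\rangle=\xi^\top(I+p)\xi$. Apply admissibility, divide by two, and let first $\epsilon\to0$ and then $\delta\to0$. □

**Lemma 5.2.** *Let $(\mu,\nu)$ be admissible, and let the real triples $(\xi_\pm,\eta_\pm,\omega_\pm)$ satisfy*
$$\xi_+^2+\eta_+^2-\omega_+^2=\omega_-^2-\xi_-^2-\eta_-^2=:\Delta.$$
*Then $\Phi(1;\xi_+,\eta_+,\omega_+)+\Phi(-1;\xi_-,\eta_-,\omega_-)\le0$.*

**Proof.** For large $\sigma>0$, put $\sigma':=(\sigma^2+\Delta)^{1/2}$. The vectors $(\sigma,\xi_+,\eta_+)$ and $(\sigma',\omega_+,0)$ have the same length, and the angle between them tends to zero as $\sigma\to\infty$. The same is true of $(\sigma',-\xi_-,\eta_-)$ and $(\sigma,\omega_-,0)$. Hence there are orthogonal $3\times3$ matrices $U_\pm$ with
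$$U_+(\sigma,\xi_+,\eta_+)^\top=(\sigma',\omega_+,0)^\top,\qquad U_-(\sigma',\xi_-,\eta_-)^\top=(\sigma,\omega_-,0)^\top,$$
and $U_\pm\to\mathrm{diag}(1,\pm1,1)$ as $\sigma\to\infty$. Let $\rho_\pm:=(U_\pm)_{22}$.

Let $n=2N+1$, and put $U_i:=U_+$ for even $i$ and $U_i:=U_-$ for odd $i$. We define linear forms $\sigma_i,\omega_i$ in the variables $(\xi,\eta)\in\mathbb R^{2n}$. Set $\sigma_1:=\eta_1$ and $\omega_1:=\xi_1$. For $2\le i\le n$, let $\sigma_i,\omega_i$ be the first two components of $U_i(\sigma_{i-1},\xi_i,\eta_i)^\top$.

By induction, the forms $\omega_1,\dots,\omega_i,\sigma_i$ are orthonormal and involve only variables of index at most $i$. Therefore $\omega=A_0^\top\xi+B_0^\top\eta$ with $A_0,B_0$ as in Lemma 5.1. Moreover, $(A_0)_{11}=1$ and $(A_0)_{ii}=(U_i)_{22}$ for $i\ge2$.

Take $(\xi_1,\eta_1)=(0,\sigma)$. For $i\ge2$, take $(\xi_i,\eta_i)=(\xi_+,\eta_+)$ if $i$ is even and $(\xi_-,\eta_-)$ if $i$ is odd. Then $(\sigma_i,\omega_i)$ alternates between $(\sigma',\omega_+)$ and $(\sigma,\omega_-)$, and Lemma 5.1 gives
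$$(1-\nu)\sigma^2+N\big(\Phi(\rho_+;\xi_+,\eta_+,\omega_+)+\Phi(\rho_-;\xi_-,\eta_-,\omega_-)\big)\le0.$$
Divide by $N$, and let first $N\to\infty$ and then $\sigma\to\infty$. □

It follows that the whole family of estimates (9) is sharp.

**Proposition 5.1.** *A pair $(\mu,\nu)$ is admissible if and only if $\mu=t+t^{-1}$ and $\nu\ge1+t$ for some $t\in(0,t_*]$.*

**Proof.** Sufficiency is Proposition 3.1. For necessity, apply Lemma 5.2 to the triples $(1,0,t_*)$ and $(t_*,0,1)$. This gives
$$4t_*+1-t_*^2\le\mu(1+t_*^2).$$
Since $1-t_*^2=t_*$ and $1+t_*^2=\sqrt5\,t_*$, we get $\mu\ge\sqrt5$. Hence $\mu=t+t^{-1}$ for some $t\in(0,t_*]$. Applying the lemma to $(0,\sqrt{1-t^2},0)$ and $(t,0,1)$ then gives
$$0\ge(1-\nu)(1-t^2)+2t-\mu t^2=(1-t^2)(1+t-\nu),$$
so that $\nu\ge1+t$. □

Let $L_\tau(\mathbb V)$ be the smallest Lipschitz constant of $\nabla\psi_\tau$ on $\mathbb V\times\mathbb V$, and put
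$$\ell_\tau:=\max\{\kappa_1(2),\kappa_2(1)\}.$$

**Proposition 5.2.** *For every $\tau\in(0,4)$, the following statements hold.*

(a) $\sup_nL_\tau(\mathbb S^n)=L_\tau$.

(b) *For every nonzero Euclidean Jordan algebra, $\frac45L_\tau\le\ell_\tau\le L_\tau(\mathbb V)\le L_\tau$.*

(c) *For $\mathbb R^n$ with the componentwise product, $L_\tau(\mathbb R^n)=\ell_\tau<L_\tau$.*

**Proof.** (a) Let $L$ denote the supremum. Proposition 4.1 gives $L\le L_\tau$. Define $\mu,\nu$ by $\kappa_1(\mu)=\kappa_2(\nu)=L$. Wherever $a^2+b^2$ is positive definite, $\psi_\tau$ is smooth, and its second derivative (12) is at most $L$ times (11). This inequality rearranges to
$$-H(u,v)\le\mu\|u\|^2+\nu\|v\|^2.$$
By the sign symmetry of $H$, the pair $(\mu,\nu)$ is admissible. Proposition 5.1 and Lemma 4.1 now give $L\ge L_\tau$.

(b) At $(a,b)=(-e,0)$ we have $z=e$, $p=-e$ and $w=-u$. Thus $H(u,v)=-2\|u\|^2-\|v\|^2$. Taking $v=0$ and $u=0$ in turn in (11) and (12) gives $L_\tau(\mathbb V)\ge\ell_\tau$.

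Next take $t=(1+\alpha)/4<t_*$. Then $\kappa_2(1+t)=\frac54\kappa_2(1)$. Also, since $(1+\alpha)^3-\alpha(3-\alpha)^2=(1-3\alpha)^2$,
$$\kappa_1(t+t^{-1})=2(1+\alpha)^2+\frac{\alpha(3-\alpha)^2}{2(1+\alpha)}\le\frac52(1+\alpha)^2=\frac54\kappa_1(2).$$
Lemma 4.1 gives $L_\tau\le\frac54\ell_\tau$. The remaining inequality is Proposition 4.1.

(c) For scalars and any $d>0$, we have $|p|\le1$ and $w^2\le u^2+v^2$. Hence
$$2u^2+v^2\mp H(u,v)=(u\mp w)^2+(1\mp p)(u^2+v^2-w^2)\ge0.$$
On $\mathbb R^n$, the proof of Proposition 4.1 therefore works with $(\mu,\nu)=(2,1)$. Together with (b), this gives $L_\tau(\mathbb R^n)=\ell_\tau$. The strict inequality follows from Lemma 4.1, because $t+t^{-1}>2$ and $1+t>1$ on $(0,t_*]$. □

## 6. Strong semismoothness of $\nabla\psi_\tau$

A locally Lipschitz mapping $\Gamma$ is *strongly semismooth* at $\bar\zeta$ if it is directionally differentiable there and
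$$\Gamma(\zeta)-\Gamma(\bar\zeta)-V(\zeta-\bar\zeta)=O(\|\zeta-\bar\zeta\|^2)\qquad\text{as }\zeta\to\bar\zeta,$$
uniformly for $V$ in the Clarke Jacobian $\partial\Gamma(\zeta)$. Smooth mappings have this property. If $\Gamma_1$ has it at $\bar\zeta$ and $\Gamma_2$ has it at $\Gamma_1(\bar\zeta)$, then their composition has it at $\bar\zeta$ [11, Theorem 19].

We reduce $g_0$ locally to a homogeneous function, in the spirit of the cone reduction in [3]. For an idempotent $c$, put
$$\gamma_c(a,b):=\left\langle a,\big(\mathcal Q(c)(a^2+b^2)\big)^{1/2}\right\rangle.$$

**Lemma 6.1.** *The function $\gamma_c$ has a globally Lipschitz gradient, and $\nabla\gamma_c$ is strongly semismooth at every point of $\mathbb V(c,0)\times\mathbb V(c,0)$.*

**Proof.** We first bound $H$ for arbitrary $d\in\mathrm{int}(\mathcal K)$, by the argument of [15, Lemma 4.1]. We have
$$\mathcal L(a)^2\preceq\mathcal L(a^2)\preceq\mathcal L(z^2)\preceq2\mathcal L(z)^2.$$
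The first inequality is [15, Proposition 2.1], the second follows from $z^2-a^2\in\mathcal K$, and the third from $\mathcal Q(z)\succeq0$. Thus $\mathcal L(z)^{-1}\mathcal L(a)$, and likewise $\mathcal L(z)^{-1}\mathcal L(b)$, has operator norm at most $\sqrt2$. It follows that $\|p\|\le\sqrt2\|e\|$ and $\|w\|\le2\|(u,v)\|$. By (4), the gradients $\nabla g_d$ have a Lipschitz constant independent of $d$.

Fix $(a,b)$, and for positive integers $k$ put
$$q:=a^2+b^2,\qquad d_k:=k(e-c)+k^{-1}e,\qquad x_k:=\frac{q+d_k}k=e-c+k^{-1}q+k^{-2}e.$$
Choose $f_0,f_1$ with $f_0(s)=s$ and $f_1(s)=0$ near $0$, and with $f_0(s)=0$ and $f_1(s)=\sqrt s$ near $1$. For large $k$,
$$(q+d_k)^{1/2}=\big(kf_0(x_k)\big)^{1/2}+\sqrt k\,f_1(x_k).$$
Here $f_1(x_k)=e-c+O(1/k)$. The Löwner operator of $f_0$ vanishes at $e-c$, and its derivative there is $\mathcal Q(c)$, so $kf_0(x_k)\to\mathcal Q(c)q$. Consequently,
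$$g_{d_k}(a,b)-\sqrt k\,\langle a,e-c\rangle\to\gamma_c(a,b).$$
Lemma 2.2 now gives the first assertion.

The mapping $\nabla\gamma_c$ is positively homogeneous of degree one, and hence directionally differentiable at $0$. Euler's identity holds at its points of differentiability. Taking limits and convex combinations gives $V\zeta=\nabla\gamma_c(\zeta)$ for all $\zeta$ and all $V\in\partial(\nabla\gamma_c)(\zeta)$. Thus $\nabla\gamma_c$ is strongly semismooth at $0$.

Finally, if $\bar a\in\mathbb V(c,0)$, then $\bar a$ and every product $\bar a\circ x$ are orthogonal to $\mathbb V(c,1)$. So $\gamma_c$ is invariant under translations by $\mathbb V(c,0)\times\mathbb V(c,0)$, which proves the second assertion. □

**Proposition 6.1.** *On every Euclidean Jordan algebra and for every $\tau\in(0,4)$, the gradient $\nabla\psi_\tau$ is strongly semismooth everywhere.*

**Proof.** By (10), it suffices to treat $\nabla g_0$. Fix $\bar\zeta=(\bar a,\bar b)$. If $\bar q:=\bar a^2+\bar b^2$ is invertible, then $g_0$ is smooth near $\bar\zeta$. Otherwise, let $c$ be the spectral idempotent of $\bar q$ for the eigenvalue $0$. Since $\mathcal L(c)\succeq0$ and
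$$0=\langle c,\bar q\rangle=\langle\bar a,\mathcal L(c)\bar a\rangle+\langle\bar b,\mathcal L(c)\bar b\rangle,$$
we have $\bar a,\bar b\in\mathbb V(c,0)$.

Choose $\chi,f$ with $\chi=1$ and $f=0$ near $0$, and with $\chi=0$ and $f(\lambda)=\sqrt\lambda$ near the positive eigenvalues of $\bar q$. For $\zeta=(a,b)$ near $\bar\zeta$, put $q:=a^2+b^2$. Then $c':=\chi(q)$ is an idempotent that depends smoothly on $\zeta$ and equals $c$ at $\bar\zeta$. Moreover,
$$q^{1/2}=f(q)+\big(\mathcal Q(c')q\big)^{1/2}. \tag{13}$$

Since $2c-e$ is invertible, $s:=\mathrm{sgn}(c+c'-e)$ also depends smoothly on $\zeta$ near $\bar\zeta$, and $s^2=e$. We claim that the automorphism $\mathcal Q(s)$ sends $c'$ to $c$. This is the classical symmetry between two projections [8].

To verify the claim, note that the embeddings of Section 2 and Lemma 2.1, applied in each simple summand, allow us to regard $c,c'$ as symmetric matrices. The matrix $m:=c+c'-I$ satisfies $mc'=cm$ and $mc=c'm$. Hence $m^2$ commutes with $c'$, and $s=m(m^2)^{-1/2}$ satisfies $sc'=cs$. Thus $\mathcal Q(s)c'=sc's=c$.

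Define the smooth mapping $\Theta(\zeta):=(\mathcal Q(s)a,\mathcal Q(s)b)$. Since $\mathcal Q(2c-e)$ fixes $\mathbb V(c,0)$ pointwise, $\Theta(\bar\zeta)=\bar\zeta$. By (13) and the claim, near $\bar\zeta$ we have
$$g_0(\zeta)=\langle a,f(q)\rangle+\gamma_c(\Theta(\zeta)).$$
So $\nabla g_0(\zeta)$ is the sum of a smooth mapping and $\Theta'(\zeta)^*\nabla\gamma_c(\Theta(\zeta))$. By Lemma 6.1 and the composition rule, it is strongly semismooth at $\bar\zeta$. □

## 7. Conclusions and final remarks

For each $\tau\in(0,4)$, the number $L_\tau$ in (3) is the smallest Lipschitz constant of $\nabla\psi_\tau$ that is valid for all symmetric cones. Its order $\tau^{-1/2}$ as $\tau\to0$ is the true order on every fixed algebra. In addition, $\nabla\psi_\tau$ is strongly semismooth, which strengthens the semismoothness result of [5] and extends it to all symmetric cones and all $\tau$.

We have not determined $L_\tau(\mathbb V)$ for a fixed algebra other than $\mathbb R^n$. Proposition 5.2 places it between $\ell_\tau$ and $L_\tau$, two numbers whose ratio is at most $5/4$. It would be interesting to know its value for the Lorentz algebras, and the rate at which $L_\tau(\mathbb S^n)$ approaches $L_\tau$.
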